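# Optimality and Breakdown of the 1/t Law in the Wang-Landau Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Wang-Landau algorithm can gain from a modification factor chosen with full knowledge of the exact density of states. We use the generic model of Zhou and Su, with $N$ bins and no autocorrelation, and bound the factor by a constant $F$. For large $N$ and $N^{2+\delta}\le t\le e^{(\kappa_--\delta)N}$, where $\kappa_-=\ln F/(F-1)$, every rule leaves a mean square error of at least $(1-o(1))N/t$. The ordinary $1/t$ algorithm attains this value. The law then breaks down: there is a rule that never chooses a bin, yet makes the error exactly zero in about $e^{\kappa_+N}$ steps. The two exponents differ by $O(F^{-3})$, and for the customary value $F=e$ both lie between $0.581$ and $0.624$.

## I. Introduction

The Wang-Landau (WL) algorithm [1] estimates a density of states by multiplying the current estimate in each visited bin by a modification factor $f$. Its accuracy depends on how $f$ is varied. A constant $f$ leaves an error of order $\sqrt{\ln f}$ [2]. Repeated halving of $\ln f$ makes the error saturate, which Belardinelli and Pereyra cured by taking $\ln f\propto 1/t$ [3]. Many other rules adjust $f$ in response to the simulation [4–6].

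Zhou and Su [7] asked which rule is best. They maximized the expected progress in one step and found that $\ln f$ should be proportional to the current squared error $S$. This rule requires the exact density of states. They argued that it gives $\mathbb E S(t)\sim t^{-\alpha}$ with $1\le\alpha<2$, and expected $\alpha=1$ to be the limit for random sampling. They concluded that the algorithm cannot converge exponentially, and suggested that $\alpha>1$ requires deterministic moves guided by external information.

Later theory has mostly treated prescribed schedules. Fort *et al.* proved convergence and a central limit theorem [8], and Dai and Liu gave an $O(1/t)$ bound on the mean square error [9]. Tan [10] and Zhang *et al.* [11] showed that inverse-time schedules are optimal within natural classes. Minimax bounds for stochastic optimization [12] cover adaptive methods, but they rest on the method's ignorance of the answer, so they do not apply to the rule of Ref. [7]. The closest lower bound we know is that of Nguyen *et al.* [13]. It concerns stochastic gradient descent on certain quadratic problems with step sizes informed by an oracle, and it also optimizes one step at a time.

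Here we treat all rules at once. A rule may know the answer, remember the whole run, and accept a large error now to obtain a small one later. We find that this freedom is worthless for an exponentially long time: it does not even improve the leading constant of the $1/t$ algorithm. At a slightly larger exponential time it removes the error completely. Thus $\alpha=1$ is correct on any practical time scale for large systems, but false in the limit $t\to\infty$ for every system.

Section II defines the model and states the results. Section III proves the upper bound, the lower bound, and exact termination. Section IV discusses their scope.

## II. Informed modification factors

Let $g_i$ and $\bar g_i$ be the exact and estimated densities of states in bin $i=1,\dots,N$. We call $h_i=\ln(\bar g_i/g_i)$ the height of bin $i$. The estimate is exact, up to normalization, when all heights are equal. As in Refs. [2,7], one step draws a bin $l$ and raises it:

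$$
\mathbb P(l=i\mid\mathcal F_t)=p_i=\frac{e^{-h_i}}{\sum_j e^{-h_j}},\qquad h_l\to h_l+\gamma_t,\qquad \gamma_t=\ln f_t. \tag{1}
$$

Fix $F\ge e$. A *rule* is any choice of $\mathcal F_t$-measurable factors $f_t\in[1,F]$. It may use $g$, the past, and additional randomness, but it cannot see the next draw. The value $f=1$ freezes the estimate, so a rule may also stop at a favorable moment.

We use three measures of error:

$$
\mathcal E^2=\min_m\frac1N\sum_i\bigl(e^{h_i-m}-1\bigr)^2,\qquad
S=\sum_i\Bigl(p_i-\frac1N\Bigr)^2,\qquad
\rho^2=\sum_i(h_i-\bar h)^2,
$$

where $\bar h$ is the mean height. The first is the mean square relative error after the best normalization, and the second is the measure of Ref. [7]. Near a flat landscape, $N\mathcal E^2\approx N^2S\approx\rho^2$. We write $R=\max_i h_i(0)-\min_i h_i(0)$ for the initial range.

Let $\xi_0,\xi_1,\dots$ be independent exponential variables of mean one, and let $d_F$ be the density of $\sum_{n\ge0}F^{-n}\xi_n$. Define

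$$
\kappa_-=\frac{\ln F}{F-1},\qquad \kappa_+=-\ln\max_\tau d_F(\tau). \tag{2}
$$

**Theorem 1.** *Fix $F\ge e$ and $\delta\in(0,1)$. Suppose that no interval of length one contains more than half of the initial heights. As $N\to\infty$,*

$$
\mathbb E\,\mathcal E(t)^2\ge(1-o(1))\frac Nt,\qquad \mathbb E\,S(t)\ge\frac{1-o(1)}{t}, \tag{3}
$$

*uniformly over such initial states, all rules, and $N^{2+\delta}\le t\le e^{(\kappa_--\delta)N}$. If $NR=o(t)$, a deterministic $1/t$ schedule attains the first bound.*

Some assumption on the initial state is needed, since a flat start has no error.

**Theorem 2.** *Fix $F\ge e$ and $\delta>0$. There is a constant $C$ such that, for every $N\ge2$ and every initial state, some rule satisfies*

$$
\mathbb P\bigl(\mathcal E(t)\ne0\bigr)\le e^{1-t/T_0}\quad\text{for all }t,\qquad T_0=C(1+R)\,e^{(\kappa_++\delta)N}. \tag{4}
$$

Since $\mathcal E^2$ and $S$ are at most one, their means decay exponentially under this rule.

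The exponent $\kappa_-$ can be understood from the deposition picture of Ref. [7]. Suppose that $k$ bins share the top level and we want to bring the others to exactly that level. A deposit on a top bin ruins the attempt. A deposit can complete another bin only if that bin is at most $\ln F$ lower, and such a bin is at most $F$ times as likely to be drawn as a top bin. The chance of passing from $k$ to $k+1$ is therefore at most $[1+k/(F(N-k))]^{-1}$. The product over $k$ has exponential rate

$$
\int_0^1\ln\Bigl[1+\frac{x}{F(1-x)}\Bigr]dx=\kappa_- . \tag{5}
$$

The work in Theorem 1 is to show that approximate leveling, with any mixture of large and small deposits, offers no cheaper route.

The two exponents are close. The density of $\xi_0+\xi_1/F$ is $\frac F{F-1}(e^{-\tau}-e^{-F\tau})_+$, whose maximum is $e^{-\kappa_-}$. Convolution cannot raise a maximum, so $\kappa_-\le\kappa_+$. In the other direction, put $\Xi=\sum_{n\ge2}F^{-n}\xi_n$ and drop the positive part:

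$$
d_F(\tau)\ge\frac F{F-1}\Bigl(e^{-\tau}\,\mathbb Ee^{\Xi}-e^{-F\tau}\,\mathbb Ee^{F\Xi}\Bigr).
$$

Maximizing over $\tau$ gives

$$
\kappa_+-\kappa_-\le\frac{\ln\mathbb Ee^{F\Xi}-F\ln\mathbb Ee^{\Xi}}{F-1}
=\frac1{F-1}\sum_{j\ge2}\frac{F^j-F}{jF^j(F^j-1)}\le\frac1{2F(F-1)^2}. \tag{6}
$$

For $F=e$, summing the series gives $0.581<\kappa_-\le\kappa_+<0.624$.

## III. Asymptotic behavior with an informed $f$

A prime on a function of the heights denotes its value after one step.

### A. Upper bound

Put $W_i=e^{h_i-\bar h}$. Let $\bar W$ and $Q$ be the mean and variance of $W_1,\dots,W_N$, and let $Z$ be the mean of the $1/W_i$. Jensen's inequality gives $\bar W\ge1$ and $Z\ge1$. In particular, $\mathcal E^2\le Q/\bar W^2\le Q$.

A step adds $(f-1)W_l$ to $W_l$ and then multiplies all the $W_i$ by $e^{-\gamma/N}$. The product $p_lW_l=1/(NZ)$ is independent of $l$, a cancellation that also underlies the mean field of Ref. [8]. The cross term in the variance therefore has mean zero, and

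$$
\mathbb E[\bar W'\mid\mathcal F_t]\le e^{-\gamma/N}\Bigl[\bar W+\frac{f-1}N\Bigr],\qquad
\mathbb E[Q'\mid\mathcal F_t]\le e^{-2\gamma/N}\Bigl[Q+\frac{(f-1)^2}N\bar W\Bigr]. \tag{7}
$$

Take $\gamma=1$ for the first $t_1=\lceil NR\rceil$ steps. Initially $\bar W\le e^R$ and $Q\le e^{2R}$. Iterating Eq. (7) gives $\mathbb E\bar W(t)\le e^{R-t/N}+2$ during this stage, and then $\mathbb EQ(t_1)=O(1)$.

Afterwards, index time by $n=t-t_1+N$ and take $\gamma=N/n$. Since $e^{-1/n}\le n/(n+1)$ and $f-1\le\gamma+\gamma^2$,

$$
(n+1)\,\mathbb E\bar W_{n+1}\le n\,\mathbb E\bar W_n+1+\frac Nn,
$$

$$
(n+1)^2\,\mathbb EQ_{n+1}\le n^2\,\mathbb EQ_n+N\Bigl(1+\frac Nn\Bigr)^2\mathbb E\bar W_n .
$$

Summing the first inequality gives $\mathbb E\bar W_n\le1+O(\sqrt{N/n})$. Summing the second gives

$$
\mathbb E\,\mathcal E(t)^2\le\frac Nn\Bigl[1+O\bigl(\sqrt{N/n}\bigr)\Bigr],
$$

with an absolute constant. This proves the last assertion of Theorem 1.

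### B. Lower bound

We construct a potential that is essentially at least $\rho^{-2}$ and whose expected increase per step is at most $(1+o(1))/N^2$, whatever the value of $f$. The function $\rho^{-2}$ itself fails, because one lucky deposit can make it infinite. The potential must also give credit to partly completed layers.

Throughout this subsection $N$ is large. Implied constants may depend on $F$, $\delta$, and a small parameter $\zeta$ introduced below.

#### 1. The potential

For $\eta\in(0,1/2)$, let $k_0=\lceil\eta N\rceil$ and define weights by

$$
w_N=1,\qquad w_{k+1}=w_k\Bigl[1+\frac{(1-\eta)k}{F(N-k)}\Bigr]\quad(k_0\le k<N),\qquad w_k=0\quad(k<k_0). \tag{8}
$$

By Eq. (5), we can fix $\eta$ so that $w_{k_0}\le e^{-(\kappa_--\delta/2)N}$. Note that $w_{N-1}=O(1/N)$. The ratios in Eq. (8) are bounded away from one, so there is a constant $c\in(0,\eta^2/4]$ with

$$
k(w_k-w_{k-1})\ge2cNw_k\qquad(1\le k\le N).
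$$

Fix any $\zeta$ with $0<\zeta\le\min(c/4,1/100)$.

Write $u_\pm=\max(\pm u,0)$, and let

$$
\phi(u)=e^{-u^2},\qquad \psi(u)=e^{-u_+^2},\qquad \lambda=\psi-\phi .
$$

Given a level $m$ and a resolution $s=v^{-1/2}$, put $u_i=(h_i-m)/s$. Label the bins independently as *level*, *low*, or *high*, with probabilities $\phi(u_i)$, $\lambda(u_i)$, and $1-\psi(u_i)$. Let $P_k$ be the probability that $k$ bins are level and all others are low:

$$
P_k=\sum_{|A|=k}\ \prod_{i\in A}\phi(u_i)\prod_{i\notin A}\lambda(u_i),\qquad G=\sum_kw_kP_k .
$$

Fix a horizon $t$ in the range of Theorem 1, and set $v_0=N^{\delta/3}$ and $v_1=Nt$. We use the cutoff $\vartheta(v)=z^3$, where $z=\min\{1,[\ln(v/v_0)]_+/\ln v_0\}$. It rises from zero at $v_0$ to one at $v_0^2$. The potential is

$$
\Phi(h)=\int_{v_0}^{v_1}dv\,\vartheta(v)\sqrt{\frac{Nv}\pi}\int_{-\infty}^\infty dm\,G . \tag{9}
$$

Every term of $G$ contains a factor $\phi$, so $G$ has Gaussian decay in $m$. The term $P_N=e^{-v\rho^2-Nv(m-\bar h)^2}$ contributes $\int\vartheta e^{-v\rho^2}dv$. Hence

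$$
\Phi\ge(1-e^{-N^2})\min(\rho^{-2},t/N)-v_0^2 . \tag{10}
$$

For each bin $l$ we can write

$$
G=\phi(u_l)X_l+\psi(u_l)Y_l,\qquad X_l=\sum_k(w_{k+1}-w_k)P_k^{(l)},\qquad Y_l=\sum_kw_kP_k^{(l)},
$$

where $P_k^{(l)}$ is defined with bin $l$ removed. Both $X_l$ and $Y_l$ are nonnegative and independent of $u_l$. Set

$$
H=\sum_kkw_kP_k,\qquad B=FNw_{k_0}P_{k_0-1},
$$

so that $\eta NG\le H\le NG$. The identities $\sum_l\phi(u_l)P^{(l)}_{k-1}=kP_k$ and $\sum_l\lambda(u_l)P_k^{(l)}=(N-k)P_k$, together with Eq. (8), give

$$
\begin{aligned}
\sum_l\phi(u_l)(X_l+Y_l)&=H,\\
F\sum_l\lambda(u_l)X_l&\le(1-\eta)H+B,\\
\sum_l\phi(u_l)X_l&\ge N\bigl[(1-\zeta)P_N+2c(G-P_N)\bigr].
\end{aligned} \tag{11}
$$

We also need the derivative with respect to the resolution,

$$
D=-2v\,\partial_vG=2\sum_l\phi(u_l)\bigl[u_l^2X_l+(u_l)_+^2Y_l\bigr]\ge0 .
$$

#### 2. One step at a fixed resolution

Define $m_0$ by $p_l=e^{m_0-h_l}/N$. Jensen's inequality gives $m_0\le\bar h$. Write

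$$
\langle\,\cdot\,\rangle=\sqrt{\frac{Nv}\pi}\int e^{m_0-m}(\,\cdot\,)\,dm,\qquad J=\langle G\rangle,\qquad J_N=\langle P_N\rangle .
$$

Integration by parts in $m$ and differentiation in $v$ give

$$
\langle\partial_mG\rangle=J,\qquad \langle D\rangle=J-2v\,\partial_vJ . \tag{12}
$$

A deposit increases $u_l$ by $a=\gamma/s$. Put $\omega(u)=e^{-su}$ and $\Delta\phi(u)=\phi(u+a)-\phi(u)$, and define $\Delta\psi$ in the same way. Then the conditional expected change of $\Phi$ is given by

$$
N\,\mathbb E[\Phi'-\Phi]=\int_{v_0}^{v_1}\vartheta\,\langle\Lambda\rangle\,dv,\qquad
\Lambda=\sum_l\omega(u_l)\bigl[\Delta\phi(u_l)X_l+\Delta\psi(u_l)Y_l\bigr]. \tag{13}
$$

Let $b=c(1-e^{-a^2/c})$. It is increasing and concave in $v$, and $\frac12\min(a^2,c)\le b\le c$.

**Lemma 1.** *There is a constant $K$ such that, with $\chi=(1+\zeta)\gamma+Kb$,*

$$
\langle\Lambda\rangle\le\chi\langle D\rangle-(1-\zeta)\gamma J-Nb\bigl[(1-3\zeta)J_N+c(J-J_N)\bigr]+2\langle B\rangle \tag{14}
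$$

*for all $h$, all $v\ge v_0$, and all $\gamma\in[0,\ln F]$.*

*Proof.* Note that $s\le N^{-\delta/6}\to0$. Choose $a_1\ge1$ with $e^{-a_1^2/16}\le\zeta/3$.

*Large deposits, $a>a_1$.* If $u\ge-a/4$, then $\psi(u+a)=\phi(u+a)\le\zeta\phi(u)$. Both differences are then at most $-(1-\zeta)\phi(u)$, while $\omega\ge1-s-su_+^2$.

If $u<-a/4$, then $\phi\le\zeta/3$, $\psi=1$, $\omega\ge1$, and $\Delta\psi\le0$. Moreover,

$$
\omega(u)\phi(u+a)=e^\gamma e^{-s(u+a)-(u+a)^2}\le Fe^{s^2/4}\le(1+\zeta)F\lambda(u).
$$

Thus, for every $u$,

$$
\begin{aligned}
\omega\Delta\phi&\le-(1-2\zeta)\phi+u_+^2\phi+(1+\zeta)F\lambda,\\
\omega\Delta\psi&\le-(1-2\zeta)\phi+u_+^2\phi+\zeta\psi .
\end{aligned}
$$

We sum over $l$, using Eq. (11) and $\psi(u_l)Y_l\le G$:

$$
\Lambda\le-(\eta-3\zeta)H+\zeta NG+D+2B\le-3cNG+D+2B .
$$

Here $c/2\le b\le c$ and $\gamma\le\ln F$, so Eq. (14) follows for any $K\ge2/c$.

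*Small deposits, $a\le a_1$.* Decompose

$$
\omega\Delta\phi=a\,\partial_u\phi+(\omega-1)a\,\partial_u\phi+\omega r,\qquad r=\Delta\phi-a\,\partial_u\phi .
$$

The middle term is at most $2\gamma e^{su_-}u^2\phi$. Considering $u\ge-\ln N$ and $u<-\ln N$ separately, we bound it by $2(1+\zeta)\gamma u^2\phi+\gamma N^{-2}\lambda$.

For the remainder, put $b_0=1-e^{-a^2}$. Then $b\le b_0\le b/c$ and $a^2=O(b_0)$. Fix a constant $u_0\ge1$ so large that Taylor's formula gives, for $u<-u_0$,

$$
\omega|r|\le\tfrac12a^2e^{|u|}\max_{[u,u+a_1]}|\partial_u^2\phi|\le\zeta b_0\lambda .
$$

For $u\ge-u_0$, we use the identity

$$
r/\phi=-b_0(1-2au)+e^{-a^2}\bigl(e^{-2au}-1+2au\bigr).
$$

The last bracket is at most $2a^2u^2e^{2a_1u_0}$. Also $2au\le\zeta/2+2a_1^2u^2/\zeta$ and $1-s-su^2\le\omega\le2$. Combining the two ranges, there is a constant $K_1$ with

$$
\omega r\le b_0\bigl[-(1-\zeta)\phi+2K_1u^2\phi+\zeta\lambda\bigr]\qquad\text{for all }u .
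$$

For $u\ge0$ the calculation for $\psi$ is identical. For $u<0$ we have $\partial_u\psi=0$ and $\Delta\psi\le0$. Taking $K\ge K_1/c$, we obtain

$$
\begin{aligned}
\omega\Delta\phi&\le a\,\partial_u\phi+2\chi u^2\phi-(1-\zeta)b_0\phi+(\zeta b_0+\gamma N^{-2})\lambda,\\
\omega\Delta\psi&\le a\,\partial_u\psi+2\chi u_+^2\phi .
\end{aligned}
$$

In the sum over $l$, the first terms give $-\gamma\,\partial_mG$. Equation (11), which implies $\sum_l\lambda(u_l)X_l\le NG+B$, then yields

$$
\Lambda\le-\gamma\,\partial_mG+\zeta\gamma G+\chi D-Nb_0\bigl[(1-3\zeta)P_N+c(G-P_N)\bigr]+2B .
$$

Averaging with Eq. (12) and using $b_0\ge b$ proves Eq. (14). ∎

#### 3. Integration over the resolution

The term $\chi\langle D\rangle$ need not be small at any given resolution. We control it by integrating by parts in $v$.

**Lemma 2.** *If $\rho^2\ge N/t$, then $\mathbb E[\Phi'-\Phi]\le(1+21\zeta)/N^2$ for every $\gamma\in[0,\ln F]$.*

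*Proof.* We may assume $\gamma>0$. A Gaussian integral gives

$$
J_N=e^{m_0-\bar h}\,e^{1/(4Nv)}\,e^{-v\rho^2}. \tag{15}
$$

To bound the other terms, let $\Pi=\sum_{k\ge k_0-1}P_k$ and $u^*=\max_iu_i$. The labeling shows that $\Pi\le\psi(u^*)$, and Markov's inequality gives $\Pi\le\sum_i\phi(u_i)/(k_0-1)$. Also $e^{m_0-m}\le e^{su^*}$. Using the first bound on $\Pi$ where $u^*>0$ and the second elsewhere, we find $\langle\Pi\rangle=O(\sqrt N)$. Consequently

$$
0\le J-J_N\le w_{N-1}\langle\Pi\rangle=O(N^{-1/2}),\qquad J\le2,
$$

and

$$
\int_{v_0}^{v_1}\langle B\rangle\,dv=O\bigl(N^{5/2}\,t\,w_{k_0}\bigr)=o(1/N). \tag{16}
$$

Equation (16) is the step that limits $t$ to $e^{(\kappa_--\delta)N}$.

By concavity, $\partial_v(vb)\le2b$. We now integrate by parts using Eq. (12). The boundary term vanishes at $v_0$ and is nonpositive at $v_1$, so

$$
\int\vartheta\chi\langle D\rangle\,dv\le\int J\Bigl\{\vartheta\bigl[3(1+\zeta)\gamma+5Kb\bigr]+2\chi v\,\partial_v\vartheta\Bigr\}dv .
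$$

Since $5K\le\zeta N$, Eqs. (13), (14), and (16) give $N\,\mathbb E[\Phi'-\Phi]\le I_1+I_2+I_3+o(1/N)$, where

$$
\begin{aligned}
I_1&=\int\vartheta J_N\bigl[(2+4\zeta)\gamma-(1-5\zeta)Nb\bigr]dv,\\
I_2&=\int\vartheta\,(J-J_N)\bigl[3\gamma-\tfrac12cNb\bigr]dv,\\
I_3&=\int J\bigl[2\chi v\,\partial_v\vartheta-\zeta Nb\vartheta\bigr]dv .
\end{aligned}
$$

*The main term $I_1$.* Insert Eq. (15). The factor $e^{m_0-\bar h}$ is independent of $v$ and at most one. The factor $e^{1/(4Nv)}$ is absorbed by replacing $4\zeta$ with $5\zeta$. Because $v_1\rho^2\ge N^2$, extending the integral to infinity costs at most $v_1e^{-N^2}=o(1/N)$.

The bracket changes sign once, from positive to negative, and $\vartheta$ is nondecreasing. Replacing $\vartheta$ on $(0,\infty)$ by its value at the sign change can therefore only increase the integral. That value lies in $[0,1]$. With $x=\gamma/\rho^2$, it remains to bound

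$$
\int_0^\infty e^{-v\rho^2}\bigl[(2+5\zeta)\gamma-(1-5\zeta)Nb\bigr]dv=(2+5\zeta)x-\frac{(1-5\zeta)Nx^2}{1+\gamma x/c}.
$$

This is positive only if $x=O(1/N)$, in which case the denominator is $1+O(1/N)$. Maximizing the resulting quadratic gives $I_1\le(1+20\zeta)/N$.

*The partial layers $I_2$.* The bracket is positive only if $a^2<c$ and $v\le12/(cN\gamma)$. Its positive part thus has integral $O(1/N)$, and $I_2\le O(N^{-3/2})$.

*The cutoff $I_3$.* Only $v\in[v_0,v_0^2]$ can contribute positively, and there $2v\,\partial_v\vartheta=6z^2/\ln v_0$. For some constant $K_2$ we have $\chi\le K_2b+2\gamma\mathbf 1\{a^2\le c\}$. We pair each of these two terms with half of the negative term.

The first pair is $bz^2(6K_2/\ln v_0-\zeta Nz/2)$. It is positive only if $\ln(v/v_0)=O(1/N)$, so it contributes $O(v_0N^{-3})$. The second pair can be positive only if $a^2\le c$, and is then at most

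$$
\frac{12\gamma z^2}{\ln v_0}-\frac{\zeta N\gamma^2vz^3}4\le\frac{144}{\zeta Nv\ln^2v_0}.
$$

It contributes $O(1/(N\ln N))$. Hence $I_3\le o(1/N)$, and the lemma follows. ∎

#### 4. Proof of Theorem 1

We first bound the initial potential. For every $m$, at least $N/2$ bins have $|h_i(0)-m|>1/2$, and these bins have $\phi(u_i)\le e^{-v_0/4}$. Any set of at least $3N/4$ bins contains at least $N/4$ of them. Therefore

$$
G\le w_{\lceil3N/4\rceil}+2^Ne^{-v_0N/16}\le e^{-c_1N}
$$

for some $c_1>0$. Also $G\le\sum_i\phi(u_i)$, so $G\le e^{-c_1N/2}\sum_i\phi(u_i)^{1/2}$. Integrating gives $\Phi(h(0))=o(t/N^2)$.

Let $T$ be the first time at which $\rho^2<N/t$. Sum Lemma 2 up to $\min(t,T)$ and apply Eq. (10). Since $v_0^2=o(t/N^2)$,

$$
\frac tN\,\mathbb P(T\le t)+\mathbb E\bigl[\rho(t)^{-2};\,T>t\bigr]\le(1+22\zeta)\frac t{N^2}. \tag{17}
$$

In particular, $\mathbb P(T\le t)\le2/N$.

Let $V$ denote either $N\mathcal E^2$ or $N^2S$. Each has the form $\sum_i(e^{\pm(h_i-m)}-1)^2$ for some $m$. If $V$ is below a small constant, every $|h_i-m|$ is small and $\rho^2\le(1+\zeta)V$. So in all cases $V^{-1}\le(1+\zeta)\rho^{-2}+O(1)$. The Cauchy-Schwarz inequality and Eq. (17) now give

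$$
\mathbb EV(t)\ge\frac{\mathbb P(T>t)^2}{\mathbb E[V(t)^{-1};\,T>t]}\ge(1-25\zeta)\frac{N^2}t .
$$

Since $\zeta$ can be arbitrarily small, Eq. (3) follows. ∎

### C. Exact termination

We now prove Theorem 2. The rule makes one large deposit, sees where it lands, and then chooses the size of the following deposits so as to correct that bin. In this subsection $N\ge2$ is arbitrary, and $\zeta\in(0,1/2)$ is a small constant depending on $F$ and $\delta$.

*Smoothing.* Put $q_0=\zeta^2/9$, and use $\gamma=q_0/(8N)$ until the first time $T_1$ at which $NQ<q_0$. Before that time,

$$
\bar W\le\min_iW_i+\sqrt{NQ}\le1+\sqrt{NQ}\le2NQ/q_0 .
$$

Since $(f-1)^2\le4\gamma^2$, Eq. (7) gives $\mathbb E[Q'\mid\mathcal F_t]\le e^{-\gamma/N}Q$. Hence

$$
\mathbb P(T_1>t)\le Nq_0^{-1}e^{2R}\,e^{-q_0t/(8N^2)}. \tag{18}
$$

At time $T_1$ every $|W_i/\bar W-1|$ is at most $\sqrt{q_0}$, so the range of the heights is at most $\zeta$.

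*One round.* A common shift of the heights does not affect Eq. (1), so suppose that all $h_i\in[0,\zeta]$. Make one deposit of size $\ln F$, and let $l$ be the bin that receives it. Let $y$ be the landscape before this deposit, but with $h_l$ replaced by $\max_ih_i$. The new landscape is $y$ with bin $l$ raised by

$$
\sigma=\ln F-\bigl(\max_ih_i-h_l\bigr)\in[\ln F-\zeta,\ \ln F].
$$

Hold $\gamma=\sigma$ until the landscape equals $y$ plus a constant. This ends the round. Its net effect is to raise bin $l$ exactly to the top level, leaving the other relative heights unchanged. The rule repeats such rounds until the landscape is flat, and then sets $f=1$.

*Duration of a round.* We use the continuous-time embedding of Athreya and Karlin [14]. Let the bins jump independently by $\sigma$, bin $i$ at rate $e^{-h_i}$. The sequence of jumps then has the law (1). Each bin is an approximate counter of the kind analyzed by Flajolet [15].

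Write $h_i=y_i+j_i\sigma$ with integers $j_i\ge0$. Let $\tau$ maximize $d_F$, and let $n_0$ be a large integer. For the analysis we divide the round into *attempts*. An attempt sets $k=n_0+\max_ij_i$ and lasts for continuous time $\tau e^{k\sigma}$. It succeeds if the round ends during it.

At the start of an attempt, bin $i$ is $n_i\ge n_0$ jumps below index $k$. Its probability of being at index $k$ at the end is

$$
\mathbb P\Bigl(e^{y_i}\sum_{n=1}^{n_i}e^{-n\sigma}\xi_n\le\tau<e^{y_i}\sum_{n=0}^{n_i}e^{-n\sigma}\xi_n\Bigr).
$$

Let $\Theta=\sum_{n\ge1}F^{-n}\xi_n$. As $\zeta\to0$ and $n_0\to\infty$, the two sums converge in mean to $\Theta$ and $\Theta+\xi_0$, uniformly in $y_i$, $\sigma$, and $n_i$. The limits have continuous laws, so the probability converges uniformly to

$$
\mathbb E\bigl[e^{-(\tau-\Theta)};\,\Theta\le\tau\bigr]=d_F(\tau)=e^{-\kappa_+}.
$$

By independence of the bins, we can fix $\zeta$ and $n_0$ so that every attempt succeeds with conditional probability at least

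$$
q=e^{-(\kappa_++\delta/2)N}.
$$

*Total time.* Call an attempt *productive* if it succeeds and either the landscape is then flat or the next round draws a bin below the top level. The lowest bin is drawn with probability at least $1/N$, so each attempt is productive with conditional probability at least $q/N$. The landscape is flat after at most $N$ productive attempts. A binomial tail bound shows that more than $n$ attempts are needed with probability at most $e^{N-nq/(2N)}$.

It remains to convert attempts into steps. At index $k$ or above, a bin jumps at rate at most $e^{-k\sigma}$. The total number $M$ of such jumps in an attempt is therefore conditionally dominated by a Poisson variable of mean $N\tau$. The attempt raises $\max_ij_i$ by at most $n_0+M$, and the number of steps made so far in a round is $\sum_ij_i\le N\max_ij_i$. So the first $n$ attempts use at most $N\sum_{\nu\le n}(n_0+1+M_\nu)$ steps. By the Poisson tail bound, $\sum_{\nu\le n}M_\nu\le3N\tau n$ except with probability $e^{-N\tau n}$.

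Combining these estimates with Eq. (18), we obtain a constant $C_1\ge1$ such that

$$
\mathbb P\bigl(\mathcal E(t)\ne0\bigr)\le\exp\Bigl[C_1(N+R)-\frac{qt}{C_1N^3}\Bigr].
$$

Finally, $\min(1,e^{A-x})\le e^{1-x/A}$ for $A\ge1$. This gives Eq. (4) with time scale $C_1^2(N+R)N^3/q$, which is at most $C(1+R)e^{(\kappa_++\delta)N}$. ∎

## IV. Conclusions and Discussions

For a large system in the generic model, no rule for the modification factor improves on the $1/t$ schedule, to leading order, between times $N^{2+\delta}$ and $e^{(\kappa_--\delta)N}$. This covers flatness criteria, occasional increases of $f$, and rules tuned on exactly solved models. The estimate $\mathbb ES(t)\approx1/t$ of Zhou and Su is therefore the best possible in this range, including its constant. They argued that external information is necessary to beat conventional Monte Carlo. Theorem 1 shows that, over this range, even complete information is insufficient if it enters only through $f$.

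The time restriction cannot be removed. By Theorem 2, the factor alone can produce exponential convergence for every $N$, with no deterministic moves. The rule that does so repeatedly spoils an almost flat landscape, which is why one-step optimization misses it. It uses the exact density of states, so it marks the limit of the lower bound and is not a practical method.

Two questions remain open. We have confined the exponent of the breakdown time to $[\kappa_-,\kappa_+]$, but have not found its exact value for fixed $F$. The lower bound accounts only for the last deposit on each bin, whereas the construction pays for the earlier ones too. Also, both theorems concern the uncorrelated draws of Eq. (1). With local moves, the position of the walker helps a rule predict the next bin, and the value of that information requires a separate analysis.

## References

[1] F. Wang and D. P. Landau, Phys. Rev. Lett. **86**, 2050 (2001); Phys. Rev. E **64**, 056101 (2001).

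[2] C. Zhou and R. N. Bhatt, Phys. Rev. E **72**, 025701(R) (2005).

[3] R. E. Belardinelli and V. D. Pereyra, Phys. Rev. E **75**, 046701 (2007); J. Chem. Phys. **127**, 184105 (2007).

[4] P. Poulain, F. Calvo, R. Antoine, M. Broyer, and Ph. Dugourd, Phys. Rev. E **73**, 056704 (2006).

[5] Y. W. Koh, H. K. Lee, and Y. Okabe, Phys. Rev. E **88**, 053302 (2013); arXiv:1311.4237.

[6] J. K. Pommerenck, T. T. Simpson, M. A. Perlin, and D. Roundy, Phys. Rev. E **101**, 013301 (2020); arXiv:1906.08822.

[7] C. Zhou and J. Su, Phys. Rev. E **78**, 046705 (2008); arXiv:0810.0158.

[8] G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre, and G. Stoltz, Math. Comp. **84**, 2297 (2015); arXiv:1207.6880.

[9] C. Dai and J. S. Liu, Phys. Rev. E **101**, 033301 (2020); arXiv:1907.11985.

[10] Z. Tan, J. Comput. Graph. Stat. **26**, 54 (2017).

[11] C. Zhang, J. A. Drake, J. Ma, and B. M. Pettitt, J. Chem. Phys. **147**, 174105 (2017).

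[12] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, IEEE Trans. Inf. Theory **58**, 3235 (2012).

[13] P. H. Nguyen, L. M. Nguyen, and M. van Dijk, Adv. Neural Inf. Process. Syst. **32** (2019); arXiv:1810.04723.

[14] K. B. Athreya and S. Karlin, Ann. Math. Statist. **39**, 1801 (1968).

[15] P. Flajolet, BIT **25**, 113 (1985).
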